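# A seeded Euler scheme with prescribed fluctuations for the stationary regime of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a time $t$, the ergodic averages of an Euler scheme have fluctuations of order $t^{-1/2}$. We show that these fluctuations can be drawn before the simulation. The increments are generated online from a Gaussian *seed*, by plane rotations which use neither the invariant distribution nor the test function. The scheme keeps exactly its usual law, but its fluctuation is asymptotically a linear function of the seed.

We first prove this for mixed-step averages of Lipschitz, possibly degenerate, diffusions on $\mathbb R^d$, assuming unique ergodicity, moment bounds and a regular solution to the Poisson equation. Opposite seeds then give zero asymptotic variance. Under the usual smoothness and step conditions, equal seeds preserve the variance in the Richardson-Romberg extrapolation, with no assumption on the duplicated diffusion.

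For smooth elliptic diffusions on the torus we obtain rates. Two exact trajectories of prescribed length $t$ can be coupled so that their plain average has mean quadratic error $O(\sqrt{\log t}/t)$ for each sufficiently smooth function, in any dimension. For square integrable functions and $d\ge5$, we obtain $O(t^{-\frac12-\frac1{d-2}})$. This is minimax optimal among estimators which observe the function along two trajectories.

*Keywords*: ergodic diffusion; Euler scheme; duplicated diffusion; antithetic coupling; Gaussian approximation; Poisson equation; Richardson-Romberg extrapolation.

*AMS classification*: 60J60, 65C05, 65C30, 60F05.

## 1 Introduction

Since the work of Lamberton and Pagès [13], the stationary regime of a diffusion has been computed by averaging along one Euler scheme with decreasing step. The accuracy is limited by a discretization bias, which extrapolation reduces, and by a Central Limit Theorem. This paper is about the second limitation. We consider

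$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\tag{1.1}$$

where $W$ is a $q$-dimensional Brownian motion and $b,\sigma$ are Lipschitz on $\mathbb R^d$. We write $(P_t)$ for the semi-group, $\mathcal A$ for the generator and $\nu$ for the invariant distribution. The Euler scheme with steps $\gamma_k$ and i.i.d. innovations $U_k\sim\mathcal N(0,I_q)$ is

$$\bar X_k=\bar X_{k-1}+\gamma_kb(\bar X_{k-1})+\sqrt{\gamma_k}\,\sigma(\bar X_{k-1})U_k.\tag{1.2}$$

Let $\xi$ be its genuine continuous time version, obtained by joining the Brownian increments with independent bridges. For $T>0$, the *mixed-step* procedure of Pagès and Panloup [19] approximates the stationary expectation $\mathbb E_\nu F$ of a functional on $\mathcal C([0,T],\mathbb R^d)$ by

$$\mu_n(F)=\frac1n\sum_{j=0}^{n-1}F\big((\xi_{jT+s})_{s\le T}\big).\tag{1.3}$$

They prove a CLT for (1.3), and then combine two schemes in a Richardson-Romberg (RR) extrapolation. The variance of the combination is governed by the *duplicated diffusion*, made of two solutions of (1.1) whose Brownian motions have correlation $\theta$. With $\theta=1$, the variance of a single scheme is preserved provided that the duplicated diffusion has only one invariant distribution. This confluence property can fail when $d\ge2$ [15, 19].

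Behind this lies a more basic question: *how strongly can the ergodic errors of two copies of a diffusion be correlated, for all test functions at once?* Correlation $+1$ is what extrapolation needs. Correlation $-1$ would remove the statistical error at the scale of the CLT. We show that an explicit online algorithm reaches every correlation in $[-1,1]$, without confluence.

The idea is as follows. By the Poisson equation, the error is essentially a martingale $\sum\sqrt{\gamma_k}\langle\phi(\bar X_{k-1}),U_k\rangle$ with an unknown integrand $\phi$. This martingale depends on how much noise is spent in each region of space, and not on when it is spent. We draw these amounts in advance, in an orthonormal basis. They form the *seed*, which is released to the scheme in such a way that the $U_k$ stay exactly i.i.d.

Theorem 3.1 identifies the fluctuation of (1.3) with a linear function of the seeds, under unique ergodicity, moment and Poisson equation assumptions. Theorem 3.2 quantifies the identification for smooth elliptic diffusions on the torus, uniformly in the step. Theorem 3.3 shows that the resulting rate for non-smooth functions is optimal when $d\ge5$.

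Antithetic Markov chains have been studied by Frigessi, Gåsemyr and Rue [8] and by Craiu and Meng [5]. The closest work for diffusions is that of Nüsken and Pavliotis [17], who optimize a Markovian coupling for a given observable and leave non-Markovian couplings for future study. Already for Brownian motion on the torus, no co-adapted coupling cancels the variance of all observables (Theorem 3.3(iii)).

Other methods aim at beating the CLT rate. Control variates [2, 18] do so by changing the estimator, and self-repelling dynamics [3] or quasi-random inputs [16] by changing the law of the path. Here both the equal weights and the law of each path are kept. Multilevel methods, with confluence [20] or with a change of measure [7], address the cost of the bias.

Several ingredients are classical. The rotations are essentially those of least squares updating [9] and recursive residuals [4], run backwards. With a single constant basis function, they give a discrete form of the Brownian bridge transform of Jeulin and Yor [10]. Dyadic Gaussian couplings go back to Komlós, Major and Tusnády [12], and a related progressive construction of a Gaussian limit appears in [6]. Lemma 4.2 is a variant of the Kipnis-Varadhan inequality [11], and Theorem 3.3(i) uses Bakhvalov's random signs [1].

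Section 2 gathers the background and Section 3 states the results. Section 4 analyses the rotations. The three theorems are proved in Sections 5, 6 and 7.

## 2 Background and Notations

### 2.1 Notations

▷ $\|\cdot\|_{\mathbb P}$ is the norm of $L^2(\mathbb P)$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\|\cdot\|_2$ is the norm of $L^2(dx)$, $H^s$ is the Sobolev space and $\hat u(\omega)$ is a Fourier coefficient. The constants $c,C,p$ may change from line to line.

▷ A function on a normed space is *polynomially Lipschitz* if $|F(u)-F(v)|\le C(1+|u|+|v|)^p|u-v|$. We write $\mathcal C^\infty_{\rm pol}$ for the smooth functions whose derivatives of all orders have polynomial growth.

▷ $X^x$ is the solution of (1.1) started at $x$, and $\xi^{x,h}$ is its genuine Euler scheme with constant step $h$, where $T/h\in\mathbb N$.

### 2.2 Convergence results

On $\mathbb R^d$, we use a constant step $h_j$ on the *block* $[jT,(j+1)T]$, with $T/h_j\in\mathbb N$ and $h_j\downarrow0$. The starting point is deterministic. We assume:

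**(S)**: $P_T$ has a unique invariant distribution $\nu$, and $\sup_j\mathbb E|\xi_{jT}|^p<\infty$ for every $p$.

The moment bound holds, for instance, if $\limsup_{|x|\to\infty}\langle x,b(x)\rangle/|x|^2<0$ and $\sigma(x)=o(|x|)$ (see [13]).

Recall that $\sup_{s\le T}|\xi^{x,h}_s-X^x_s|=O((1+|x|)\sqrt h)$ in every $L^p$. If $b,\sigma$ are smooth with bounded derivatives and $g\in\mathcal C^\infty_{\rm pol}$, the expansion of Talay and Tubaro [21] gives a function $\psi_g$ with polynomial growth such that

$$\mathbb Eg(\xi_T^{x,h})-P_Tg(x)=h\psi_g(x)+O\big(h^2(1+|x|^p)\big).\tag{2.1}$$

**LEMMA 2.1.** *Assume* (S). *Let $J$ run through intervals of integers with $\min J\to\infty$ and $|J|\to\infty$. Then $|J|^{-1}\sum_{j\in J}u(\xi_{jT})\to\nu(u)$ in $L^1$ for every continuous $u$ with polynomial growth.*

*Proof.* The random measures $\mu_J=|J|^{-1}\sum_J\delta_{\xi_{jT}}$ are tight in law. For bounded Lipschitz $u$, the variable $u(\xi_{(j+1)T})-P_Tu(\xi_{jT})$ is a bounded martingale increment plus a term which is $O(\sqrt{h_j})$ in $L^1$. Hence $\mu_J(P_Tu-u)\to0$ in $L^1$, and every limit in law of $\mu_J$ equals $\nu$. The moment bound gives uniform integrability. □

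For the rates we assume instead:

**(E)**: $b$ and $\sigma$ are smooth and $\mathbb Z^d$-periodic, $\sigma\sigma^*$ is positive definite, and all processes are viewed on $\mathbb T^d$.

We then use a constant step $\gamma$ with $1/\gamma\in\mathbb N$. Let $\nu_\gamma=\rho_\gamma dx$ be the invariant distribution of (1.2), and write $\nu=\rho\,dx$. Lemaire and Menozzi [14, Theorem 2.1] treat a bounded drift and a bounded, Hölder, uniformly elliptic diffusion matrix. They show that the density of the Euler scheme at time $1$ lies between two Gaussian bounds which do not depend on $\gamma$. Periodizing gives

$$c\le\rho_\gamma\le C.\tag{2.2}$$

### 2.3 Orthonormal systems

A *tree* on a Polish space $E$ is a family of Borel *cells* $E_c$, indexed by the finite binary words, with $E_\emptyset=E$ and $E_c=E_{c0}\sqcup E_{c1}$. The length $|c|$ is the *level* of $c$.

Given a probability $m$ on $E$, its **Haar system** is defined by

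$$e_c^m=(-1)^i\Big(\frac{m(E_c)-m(E_{ci})}{m(E_{ci})\,m(E_c)}\Big)^{1/2}\quad\text{on }E_{ci},\ \text{ if }m(E_{ci})>0,\tag{2.3}$$

and $e_c^m=0$ elsewhere. We add a node $*$, an ancestor of all the others, with $E_*=E$, $|*|=0$ and $e^m_*=1$. The nodes are numbered by increasing level, with $*$ first. The system *of depth $D$* consists of the nodes of level $<D$.

The non-zero $e_c^m$ are orthonormal in $L^2(m)$. They form a basis if the cells generate the Borel $\sigma$-field. On $\mathbb T^d$ we always use the tree which bisects the coordinates in cyclic order.

Let $\chi_1,\chi_2,\dots$ be the real trigonometric basis of $L^2(\mathbb T^d)$, ordered by increasing frequency. The **Fourier system** of $m$ is its Gram-Schmidt orthonormalization in $L^2(m)$. When $\chi_i$ depends linearly on its predecessors in $L^2(m)$, the $i$-th function is set to $0$.

## 3 Main results

### 3.1 The seeded scheme

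We first generate $N$ innovations, for given steps $\gamma_1,\dots,\gamma_N$. Set

$$t_k=\gamma_{k+1}+\dots+\gamma_N,\qquad\lambda_k=\sqrt{\gamma_k/t_{k-1}}.$$

We are given a $\sigma$-field $\mathcal F_0$ and $\mathcal F_0$-measurable functions $e_1,\dots,e_M:E\to\mathbb R$. Put $\mathcal F_k=\mathcal F_0\vee\sigma(U_1,\dots,U_k)$. At step $k$ we also have an $\mathcal F_{k-1}$-measurable *context* $Y_k\in E$, for instance $Y_k=\bar X_{k-1}$.

The *seed* $\zeta=(\zeta^i)_{i\ge1}$ and the auxiliary variables $G_k$ are all i.i.d. $\mathcal N(0,I_q)$ and independent of $\mathcal F_0$. The registers are initialized by $Z^i=\zeta^i$, $i\le M$.

**Step $k$.** Set $u=G_k$. For $i=M,M-1,\dots,1$, set $\tau=\frac12\lambda_ke_i(Y_k)$ and rotate:

$$(u,Z^i)\ \leftarrow\ \Big(\frac{(1-\tau^2)u+2\tau Z^i}{1+\tau^2},\ \frac{(1-\tau^2)Z^i-2\tau u}{1+\tau^2}\Big).\tag{3.1}$$

Use $U_k=u$ in (1.2), and call $Z_k$ the new content of the registers.

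For a Haar system of depth $D$, at most $D+1$ of these rotations differ from the identity.

**PROPOSITION 3.1.** *For every $k$, $U_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$, and $Z_k$ is standard Gaussian and independent of $\mathcal F_k$. In particular, the seeded scheme has exactly the law of the ordinary Euler scheme.*

*Proof.* By induction, $(G_k,Z_{k-1})$ is standard Gaussian and independent of $\mathcal F_{k-1}$. The same is then true of $(U_k,Z_k)$, its image by an $\mathcal F_{k-1}$-measurable orthogonal map. □

### 3.2 Marginal and functional cases

Take $E=[0,T]\times\mathbb R^d\times\mathcal C([0,T],\mathbb R^q)$. The context of the step which starts at time $jT+s$, $0\le s<T$, is $(s,\xi_{jT},w)$. Here $w$ is the polygonal interpolation of $W_{jT+\cdot}-W_{jT}$, stopped at $s$. Let $\pi$ be the law of $(S,X_0,W_{\cdot\wedge S})$, where $S$ is uniform on $[0,T]$, $X_0\sim\nu$, and $S,X_0,W$ are independent.

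We fix an *admissible* tree, meaning that its cells generate the Borel $\sigma$-field and have $\pi$-null boundaries. This requires no knowledge of $\nu$. List $s$, the coordinates of $x$ and those of $w$ at dyadic multiples of $T$, each of them infinitely often. At level $\ell$, compare the $\ell$-th item of the list with an independent Gaussian threshold. The resulting tree is a.s. admissible.

The $r$-th *epoch* consists of the $2r-1$ blocks $(r-1)^2\le j<r^2$. In this epoch we apply Section 3.1 with a new independent seed $\zeta^{(r)}$. We use the Haar system of depth $D_r$ of the step-weighted empirical distribution of the contexts of epoch $r-1$ (of any probability if $r=1$). Any deterministic sequence $D_r\to\infty$ is allowed. This defines a recursive scheme $\xi$ on $[0,\infty)$ with the usual law.

Our assumption on the functional is:

**(P)**: $F$ is polynomially Lipschitz, and there is a polynomially Lipschitz $g$ such that $g(x)-P_Tg(x)=\mathbb EF(X^x)-\mathbb E_\nu F$ for every $x$.

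The marginal case is $F(\alpha)=f(\alpha_0)$. Set $\Psi(\alpha)=F(\alpha)+g(\alpha_T)$ and

$$\sigma_F^2=\int{\rm Var}\,\Psi(X^x)\,\nu(dx),\qquad\mathfrak b_j(x)=\mathbb E\Psi(\xi^{x,h_j})-\mathbb E\Psi(X^x).$$

The normalized error, with its discretization bias removed, is

$$\mathcal E_n(F)=\sqrt n\big(\mu_n(F)-\mathbb E_\nu F\big)-\frac1{\sqrt n}\sum_{j<n}\mathfrak b_j(\xi_{jT}).$$

**THEOREM 3.1.** *Assume* (S) *and* (P). *There is a deterministic sequence $a(F)\in\ell^2(\mathbb R^q)$, which depends neither on the steps nor on the starting point, such that $|a(F)|^2=\sigma_F^2$ and*

$$\Big\|\mathcal E_n(F)-\frac1{\sqrt n}\sum_{r\le\sqrt n}\sqrt{2r-1}\,\big\langle a(F),\zeta^{(r)}\big\rangle\Big\|_{\mathbb P}\xrightarrow{n\to\infty}0.$$

**REMARK 3.1.** The bias is negligible as soon as

$$|\mathfrak b_j(x)|\le C(1+|x|^p)h_j^\alpha\quad\text{and}\quad n^{-1/2}\sum_{j<n}h_j^\alpha\to0.\tag{3.2}$$

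The first bound always holds with $\alpha=1/2$, and with $\alpha=1$ in the smooth marginal case. These are the step conditions of the unbiased CLTs of [19].

### 3.3 Antithetic pairs and the Richardson-Romberg extrapolation

Let $\xi'$ be a second seeded scheme, built on the same tree, with steps $h'_j$. Its seeds are $\theta\zeta^{(r)}+\sqrt{1-\theta^2}\,\tilde\zeta^{(r)}$, where $\theta\in[-1,1]$ and $(\tilde\zeta^{(r)})$ is an independent copy of $(\zeta^{(r)})$. Primes refer to this scheme.

**COROLLARY 3.1.** *Assume* (P), *and* (S) *for both schemes.*

*(i) The pair $(\mathcal E_n(F),\mathcal E_n'(F))$ converges in law to a centered Gaussian vector with variances $\sigma_F^2$ and covariance $\theta\sigma_F^2$.*

*(ii) If $\theta=-1$ and both schemes satisfy* (3.2), *then*

$$\sqrt n\,\Big\|\frac{\mu_n(F)+\mu_n'(F)}2-\mathbb E_\nu F\Big\|_{\mathbb P}\to0.$$

*(iii) Let $b,\sigma$ be smooth with bounded derivatives, and let $F(\alpha)=f(\alpha_0)$. Assume that $g\in\mathcal C^\infty_{\rm pol}$ and that $\psi_g-\nu(\psi_g)=g_1-P_Tg_1$ with $g_1\in\mathcal C^\infty_{\rm pol}$. If $h_j'=h_j/2$ and $n^{-1/2}\sum_{j<n}h_j^2\to0$, then*

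$$\sqrt n\big(2\mu_n'(F)-\mu_n(F)-\nu(f)\big)\Longrightarrow\mathcal N\big(0,(5-4\theta)\sigma_F^2\big).$$

**REMARK 3.2.** With $\theta=1$, the extrapolation has the variance of a single scheme. This is the conclusion of [19, Proposition 3.3(ii)], without its uniqueness assumption on the duplicated diffusion. The two paths need not come close to each other.

### 3.4 Rates in the elliptic case

Assume (E). Fix $\gamma$ and $N$ with $t:=N\gamma\ge2$. Run an ordinary Euler scheme, the *pilot*, and let $m$ be the empirical distribution of its first $N$ points.

Then run two seeded schemes $\bar X^+$ and $\bar X^-$ with seeds $\zeta$ and $-\zeta$. Each uses its current position as context, and both use the same orthonormal system of $m$. Their starting points and Gaussian inputs are independent of the pilot. The three starting points have a fixed bounded density, for instance the uniform one. Set

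$$\nu_N^\pm=\frac1N\sum_{k<N}\delta_{\bar X_k^\pm},\qquad\hat\nu_{\gamma,N}=\frac{\nu_N^++\nu_N^-}2,\qquad \mathsf r_d(t)=\begin{cases}t^{-1}(\log t)^{1/2}&d\le3,\\ t^{-1}(\log t)^{3/2}&d=4,\\ t^{-\frac12-\frac1{d-2}}&d\ge5.\end{cases}$$

**THEOREM 3.2.** *Assume* (E). *The constants below do not depend on $\gamma$, $N$ or $f$.*

*(i) Use the Haar system of depth $\lceil\log_2N\rceil$. For every $f\in L^2(\mathbb T^d)$, there is a vector $a(f)$, measurable with respect to the pilot, such that*

$$\big\|\nu_N^\pm(f)-\nu_\gamma(f)\mp t^{-1/2}\langle a(f),\zeta\rangle\big\|_{\mathbb P}\le C\|f\|_2\big(N^{-1/2}+\mathsf r_d(t)\big).$$

*(ii) Let $s>3d/2$ be an integer, and use the first $M=\lceil t^{d/(2s)}\rceil$ functions of the Fourier system. For $f\in H^s$, the same holds with right-hand side*

$$C\|f\|_{H^s}\big(N^{-1/2}+t^{-1}\sqrt{\log t}\big).$$

*In each case, $\|\hat\nu_{\gamma,N}(f)-\nu_\gamma(f)\|_{\mathbb P}$ therefore obeys the same bound.*

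Letting $\gamma\to0$ gives a statement about the diffusion itself.

**COROLLARY 3.2.** *Assume* (E). *For every integer $t\ge2$, there is a coupling $(X^+,X^-)$ of two stationary solutions of* (1.1) *such that*

$$\forall f\in L^2,\qquad\Big\|\frac1{2t}\int_0^t\big(f(X_u^+)+f(X_u^-)\big)du-\nu(f)\Big\|_{\mathbb P}\le C\|f\|_2\,\mathsf r_d(t).$$

*For every integer $s>3d/2$, there is also a coupling for which this error is at most $C\|f\|_{H^s}\sqrt{\log t}/t$ for all $f\in H^s$.*

### 3.5 Comparison with the original procedure

For smooth $f$, the procedures of [13, 19] have error $N^{-1/3}$ after $N$ steps. Extrapolation of order $R$ gives $N^{-R/(2R+1)}$ [19, 20]. To compare, let $\mathsf w_1,\dots,\mathsf w_R$ satisfy $\sum_j\mathsf w_j=1$ and $\sum_j\mathsf w_jj^{-i}=0$ for $1\le i<R$.

**COROLLARY 3.3.** *Assume* (E).

*(i) With the Fourier system of Theorem 3.2(ii) and $\gamma\asymp N^{-1/2}$,*

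$$\|\hat\nu_{\gamma,N}(f)-\nu(f)\|_{\mathbb P}\le C\|f\|_{H^s}\sqrt{(\log N)/N}.$$

*(ii) With Haar systems, an integer $R\ge\max(2,d/4)$ and $\gamma\asymp N^{-1/(2R)}$,*

$$\Big\|\sum_{j=1}^R\mathsf w_j\,\hat\nu_{\gamma/j,\,jN}(f)-\nu(f)\Big\|_{\mathbb P}\le C\|f\|_2N^{-1/2}.$$

Thus the plain Euler scheme, with equal weights and no extrapolation, passes from the exponent $1/3$ to $1/2$ for smooth $f$. Both estimators use $O(N)$ evaluations of $b$, $\sigma$ and $f$. Their arithmetic costs are $O(N^{1+d/(2s)})$ and $O(N\log N)$ respectively.

**REMARK 3.3.** In Sections 3.4 and 3.5, the horizon is fixed in advance and $f$ is evaluated at every step. The constants depend on $d$ and on the coefficients. No rate is claimed in the general setting of Theorem 3.1.

### 3.6 Can two trajectories do better?

Consider an arbitrary coupling, not depending on $f$, of two Euler schemes with $N$ steps, or of two solutions of (1.1) on $[0,t]$. In the second case, $\nu_\gamma$ means $\nu$ and $N=\infty$. An *estimator* $\hat I(f)$ is any measurable function of the two paths, of auxiliary random variables, and of the values of $f$ along the paths. It may use full knowledge of $b$ and $\sigma$.

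**THEOREM 3.3.** *Assume* (E) *and $t\ge2$.*

*(i) For every coupling and every estimator,*

$$\sup_{|f|\le1}\|\hat I(f)-\nu_\gamma(f)\|_{\mathbb P}\ge c\big(N^{-1/2}+\mathbf 1_{\{d\ge3\}}\,t^{-\frac12-\frac1{d-2}}\big).$$

*Now let $b=0$ and $\sigma=I_d$, with uniform starting points, and let $\hat I$ be the plain average over the two paths.*

*(ii) For $f(x)=\cos2\pi x_1+\cos4\pi x_1$ and every coupling, the error is at least $c/t$.*

*(iii) If the coupling is co-adapted, the error is at least $ct^{-1/2}$ for one of the four functions $\cos2\pi jx_1$, $\sin2\pi jx_1$, $j=1,2$.*

Here *co-adapted* means that each path keeps its Markov transition in the joint filtration, as in the duplicated diffusion.

By (i), the bound on $\hat\nu_{\gamma,N}$ in Theorem 3.2(i) is optimal up to a constant for $d\ge5$, and up to a logarithmic factor for $d=4$. By (ii), the power $t^{-1}$ in the remaining cases cannot be improved in general for plain averages. The gain $t^{-1/(d-2)}$ is also the Wasserstein rate of occupation measures in high dimension [22].

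## 4 Analysis of the rotations

The rotations act in the same way on the $q$ coordinates of the noise. We fix one coordinate and treat $U_k$, $\zeta^i$ and $Z_k^i$ as real. The contexts may still depend on all coordinates.

### 4.1 One step

Let $O$ be the orthogonal map $(G,Z)\mapsto(U,Z')$ defined by (3.1), with parameter $\lambda$ and context $y$. Fix $a\in\mathbb R^M$ and write $e_i=e_i(y)$. Let $p$ be the last index with $a_pe_p\ne0$, or $0$ if there is none. Set

$$s_i=\sum_{j\ge i}a_je_j,\quad\phi=s_1,\quad v_i^0=\frac{s_i+s_{i+1}}2,\quad A=\max_i|s_i|,\quad V=\sum_{i\le p}e_i^2.$$

All of these are functions of $y$. If the non-zero $e_i$ are orthonormal in $L^2(m)$ and $a$ vanishes at the other indices, then

$$m(e_iv_i^0)=a_i/2.\tag{4.1}$$

**LEMMA 4.1.** *We have $O(0,a)=\big(\lambda\beta,(a_i-\lambda^2e_iv_i)_i\big)$ for some numbers $\beta$ and $v_i$, with $v_i=0$ for $i>p$. If $\lambda^2V\le1$, then*

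$$|v_i|\le2A,\qquad|\beta-\phi|\le\lambda^2VA,\qquad|v_i-v_i^0|\le\lambda^2VA,$$

$$|v_i-v_i^0-(\beta-\phi)|\le\lambda^2A\sum_{j\le i}e_j^2.$$

*Proof.* A rotation $(u,z)\mapsto(u',z')$ of the form (3.1) satisfies $z'-z=-\tau(u+u')$ and $u'-u=\tau(z+z')$. Let $\lambda u_i$ be the running variable after rotation $i$, with $u_{M+1}=0$. Put $\beta=u_1$ and $v_i=(u_i+u_{i+1})/2$.

The rotations of index $i>p$ leave $(0,a)$ unchanged. The first identity gives the form of $O(0,a)$. The second gives

$$u_i-s_i=-\tfrac12\lambda^2\sum_{j\ge i}e_j^2v_j.$$

If $\lambda^2V\le1$, then $\max|u_i|\le A+\frac12\max|u_i|$, so that $|v_i|\le2A$. The other bounds follow from the last display. □

Write $O_k(0,a)=(\lambda_k\beta_k(a),\Lambda_ka)$ for the map of step $k$. The matrix $\Lambda_k$ is a contraction, and orthogonality gives

$$\langle a,Z_{k-1}\rangle=\lambda_k\beta_k(a)U_k+\langle\Lambda_ka,Z_k\rangle.\tag{4.2}$$

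Multiplying by $\sqrt{t_{k-1}}$ and summing, we get for $l\le N$

$$\sqrt{t_0}\langle a,\zeta\rangle=\sum_{k\le l}\sqrt{\gamma_k}\,\beta_k(a)U_k+\sum_{k\le l}\langle w_k(Y_k),Z_k\rangle+\sqrt{t_l}\langle a,Z_l\rangle,\tag{4.3}$$

where

$$w_k^i=\frac{\gamma_k}{\sqrt{t_{k-1}}}(\kappa_ka_i-e_iv_i),\qquad\kappa_k=\frac1{1+\sqrt{1-\lambda_k^2}}=\frac12+O(\lambda_k^2).$$

By (4.1), $w_k$ is almost centered. The task is to show that the middle sum of (4.3) averages out.

### 4.2 An energy inequality

In this subsection the $e_i$ are deterministic and $Y_k=\bar X_{k-1}$, where $\bar X$ is a stationary $(\mathcal F_k)$-Markov chain with marginal $\mu$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and define

$$\mathcal D(u)=\mathbb E\,{\rm Var}\big(u(\bar X_0)\mid\bar X_1\big),\qquad\|w\|_-=\sup\{{\rm Cov}_\mu(w,u):\mathcal D(u)\le1\}.$$

For vector functions, $\mathcal D$ and $\|\cdot\|_-^2$ are summed over the components.

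**LEMMA 4.2.** *For any deterministic centered functions $w_k\in L^2(\mu;\mathbb R^M)$,*

$$\mathbb E\Big(\sum_{k\le l}\langle w_k(\bar X_{k-1}),Z_k\rangle\Big)^2\le4\sum_{k\le l}\|w_k\|_-^2.$$

*Proof.* Let $S_k$ be the partial sums. Define $z_0=0$ and $z_k=\Lambda_kz_{k-1}+w_k(\bar X_{k-1})$, which is $\mathcal F_{k-1}$-measurable. By (4.2) and induction, there are $\mathcal F_k$-measurable variables $R_k$ such that

$$S_k=R_k+\langle z_k,Z_k\rangle,\qquad S_{k-1}=R_k+\langle z_k-w_k(\bar X_{k-1}),Z_k\rangle.$$

Put $\bar z_k(\bar X_{k-1})=\mathbb E[z_k\mid\bar X_{k-1}]$, with $\bar z_0=0$. Since $Z_k$ is standard Gaussian and independent of $\mathcal F_k$,

$$\mathbb ES_k^2-\mathbb ES_{k-1}^2=2\mu\langle\bar z_k,w_k\rangle-\|w_k\|_\mu^2=\|\bar z_k\|_\mu^2-\|\bar z_k-w_k\|_\mu^2.\tag{4.4}$$

The matrix $\Lambda_k$ is a function of $\bar X_{k-1}$. So the Markov property gives

$$(\bar z_k-w_k)(\bar X_{k-1})=\Lambda_k\,\mathbb E[\bar z_{k-1}(\bar X_{k-2})\mid\bar X_{k-1}].$$

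Hence $\|\bar z_k-w_k\|_\mu^2\le\|\bar z_{k-1}\|_\mu^2-\mathcal D(\bar z_{k-1})$. Summing each form of (4.4), and using $\mathcal D(\bar z_l)\le\|\bar z_l\|^2_\mu$, we obtain

$$\sum_{k\le l}\mathcal D(\bar z_k)\le\mathbb ES_l^2\le2\Big(\sum_{k\le l}\mathcal D(\bar z_k)\Big)^{1/2}\Big(\sum_{k\le l}\|w_k\|_-^2\Big)^{1/2}.$$

The result follows. □

Taking $M=1$ and $e_1=0$ gives in particular

$${\rm Var}\sum_{k<N}w(\bar X_k)\le4N\|w\|_-^2.\tag{4.5}$$

**LEMMA 4.3.** *Let the steps be equal, let $\phi=\sum a_ie_i$, and let $K\ge\max(1,\sup V)$ be an integer. Let $B,\epsilon\ge0$ be such that $|a|\le B$, $\|\phi\|_\mu\le B$ and, whenever $\lambda^2=1/n$ with $K<n\le N$,*

- *(a) $\|\beta-\phi\|_\mu\le BK/n$;*
- *(b) $\sum_i\|e_iv_i\|_-^2\le B^2K$;*
- *(c) $\big|\big(\frac12a_i-\mu(e_iv_i)\big)_i\big|\le\epsilon+BK/n$.*

*Then, with a universal constant $C$,*

$$\Big\|\sum_{k\le N}\phi(\bar X_{k-1})U_k-\sqrt N\langle a,\zeta\rangle\Big\|_{\mathbb P}\le CB\sqrt{K\big(1+\log_+\tfrac NK\big)}+2\epsilon\sqrt N.$$

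*Proof.* The case $K\ge N$ is trivial. Otherwise apply (4.3) with $l=N-K$. Only ratios of steps enter the rotations, so we may take $\gamma_k=1$ and $t_{k-1}=n=N-k+1$.

The last term of (4.3) and the last $K$ terms of the martingale each have norm at most $B\sqrt K$. By (a), replacing $\beta$ with $\phi$ costs at most $B\sqrt K$.

By Lemma 4.2 and (b), the centered parts of the $w_k$ contribute at most $2B(K\sum_{K<n\le N}1/n)^{1/2}$. By Minkowski's inequality and (c), their means contribute at most

$$\sum_{K<n\le N}n^{-1/2}(\epsilon+CBK/n)\le2\epsilon\sqrt N+CB\sqrt K.\qquad\square$$

## 5 Proof of Theorem 3.1 and Corollary 3.1

### 5.1 Averaging over one epoch

**PROPOSITION 5.1.** *Consider a sequence of runs of Section 3.1, with the Haar systems of depth $D\to\infty$ of $\mathcal F_0$-measurable probabilities $m$, on a tree admissible for $\pi$. Assume that $\max_k\gamma_k/t_0\to0$ and that, weakly in probability,*

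$$m\Longrightarrow\pi,\qquad\frac1{t_0}\sum_{k:\,t_0-t_k\le ut_0}\gamma_k\delta_{Y_k}\Longrightarrow u\pi\quad(0<u\le1).\tag{5.1}$$

*Then, for every bounded continuous $\phi$,*

$$\Big\|\frac1{\sqrt{t_0}}\sum_{k\le N}\sqrt{\gamma_k}\,\phi(Y_k)U_k-\sum_c\pi(\phi e_c^\pi)\zeta^c\Big\|_{\mathbb P}\to0.$$

*Proof.* Normalize $t_0=1$. Call a node *regular* if $e_c^\pi\ne0$. For every bounded $\pi$-a.e. continuous $u$, (5.1) gives $\mathbb E\sum\gamma_ku^2(Y_k)\to\pi(u^2)$. By truncating the Haar expansion, we may therefore replace $\phi$ with $\sum a_ce_c^\pi$, where $a$ is supported by the regular nodes of level $<\ell$.

Both variables in the statement are bounded in $L^4$, so convergence in probability suffices. We work on $\mathcal F_0$-events of probability tending to $1$, on which $\max_{|c|\le\ell}|m(E_c)-\pi(E_c)|$ tends to $0$ uniformly.

Given $y$, the only rotations which act on $(0,a)$ are those of a regular node of level $<\ell$ whose cell contains $y$, and those of its ancestors. At each such node other than $*$, the point $y$ lies in a child of positive $\pi$-measure. Hence $e_c^m(y)\to e_c^\pi(y)$ at these nodes, by (2.3). In particular, $V$ and $A$ stay bounded.

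Fix $\eta\in(0,1)$, and let $l$ be the last index with $t_l\ge\eta$. Lemma 4.1 gives, uniformly in $k\le l$,

$$\beta_k(a)=\phi(Y_k)+o(1),\qquad w_k=\frac{\gamma_k}{\sqrt{t_{k-1}}}(\psi+o(1)).$$

Here $\psi_c=\frac12a_c-e_c^\pi v_c^0$ is computed with the system of $\pi$. It vanishes unless $c$ is regular of level $<\ell$, and $\pi(\psi_c)=0$ by (4.1). In (4.3), the first $o(1)$ is negligible by orthogonality and the second by Minkowski's inequality. We claim that, for each such $c$,

$$\sum_{k\le l}\gamma_k\,\psi_c(Y_k)\,t_{k-1}^{-1/2}Z_k^c\to0\quad\text{in probability}.\tag{5.2}$$

Let $\iota_c$ be the $c$-th coordinate vector. The above argument with $a=\iota_c$ gives $|\Lambda_k\iota_c-\iota_c|\le C\gamma_k/\eta$. Since the $\Lambda_k$ are contractions, (4.2) yields, for $k<k'\le l$,

$$\mathbb E[(Z_k^c-Z_{k'}^c)^2\mid\mathcal F_0]=2\,\mathbb E[1-\langle\Lambda_{k'}\cdots\Lambda_{k+1}\iota_c,\iota_c\rangle\mid\mathcal F_0]\le C(t_k-t_{k'})/\eta.$$

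Divide time into $J$ windows of equal length, and freeze $t_{k-1}^{-1/2}Z_k^c$ at the beginning of each. This changes (5.2) by at most $C_\eta J^{-1/2}$ in $L^2$. For fixed $J$, the frozen sum tends to $0$ in probability by (5.1). This proves (5.2).

The steps $k>l$ and the last term of (4.3) contribute $O(\sqrt\eta)$ in the limit. It remains to let $\eta\to0$. □

### 5.2 Proof of Theorem 3.1

By Proposition 3.1, $\xi$ has the usual law, so Lemma 2.1 applies. Let $\xi^{(j)}$ be its $j$-th block, and put $\Delta_j=\Psi(\xi^{(j)})-\mathbb E[\Psi(\xi^{(j)})\mid\xi_{jT}]$. By (P),

$$F(\xi^{(j)})-\mathbb E_\nu F=\Delta_j+\mathfrak b_j(\xi_{jT})+g(\xi_{jT})-g(\xi_{(j+1)T}).\tag{5.3}$$

The $\Delta_j$ are martingale increments, bounded in $L^2$. Thus $\mathcal E_n(F)=n^{-1/2}\sum_{j<n}\Delta_j+o(1)$ in $L^2$.

*Step 1: the epochs satisfy* (5.1). Let $u$ be bounded and Lipschitz on $E$. Given the previous blocks, the step-weighted average of $u(Y_k)$ over block $j$ has expectation $\bar u(\xi_{jT})+o(1)$, where $\bar u(x)=\mathbb Eu(S,x,W_{\cdot\wedge S})$. The centered averages are bounded martingale increments. Lemma 2.1 then gives both limits in (5.1).

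*Step 2: one epoch.* Put $\Delta(x,W)=\Psi(X^x)-\mathbb E\Psi(X^x)$. For $X_0\sim\nu$, Itô's representation theorem provides $\phi\in L^2(\pi;\mathbb R^q)$ such that

$$\Delta(X_0,W)=\int_0^T\langle\phi(s,X_0,W_{\cdot\wedge s}),dW_s\rangle,\qquad T\pi(|\phi|^2)=\sigma_F^2.$$

Define $a_c(F)=\sqrt T\,\pi(\phi e_c^\pi)$, so that $|a(F)|^2=\sigma_F^2$. For a bounded Lipschitz $\phi'$, set

$$\chi(x)=\mathbb E\Big|\Delta(x,W)-\int_0^T\langle\phi'(s,x,W_{\cdot\wedge s}),dW_s\rangle\Big|^2.$$

This function is continuous with polynomial growth, and $\nu(\chi)=T\pi(|\phi-\phi'|^2)$. Strong convergence of the Euler scheme gives

$$\mathbb E\Big|\Delta_j-\sum_{k\in\text{block }j}\sqrt{\gamma_k}\langle\phi'(Y_k),U_k\rangle\Big|^2\le2\,\mathbb E\chi(\xi_{jT})+o(1).$$

These differences are orthogonal. Apply Lemma 2.1 to $\chi$ and Proposition 5.1 to $\phi'$, with $t_0=(2r-1)T$, and then let $\phi'\to\phi$ in $L^2(\pi)$. We obtain

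$$\mathbb E\,\Xi_r^2=o(r),\qquad\text{where }\ \Xi_r=\sum_{j\in\text{epoch }r}\Delta_j-\sqrt{2r-1}\langle a(F),\zeta^{(r)}\rangle.$$

*Step 3: summation.* Each $\Xi_r$ is centered given all the variables drawn in earlier epochs. Hence $\mathbb E(\sum_{r\le\sqrt n}\Xi_r)^2=o(n)$. The unfinished epoch has $O(\sqrt n)$ blocks, so it contributes $O(n^{1/4})$ to the norm of $\sum_{j<n}\Delta_j$. □

### 5.3 Proof of Corollary 3.1

Parts (i) and (ii) follow from Theorem 3.1, since $a(F)$ is the same for both schemes.

For (iii), apply (5.3) to the pair $(\psi_g,g_1)$, multiply by $h_j/\sqrt n$ and sum over $j<n$. The martingale part has variance $O(n^{-1}\sum h_j^2)$. The bias part is $O(n^{-1/2}\sum h_j^2)$ in $L^2$, by (2.1). The telescoping part is $O(n^{-1/2})$ by Abel summation, since $(h_j)$ is monotone. Using (2.1) once more,

$$n^{-1/2}\sum_{j<n}\mathfrak b_j(\xi_{jT})=\nu(\psi_g)\,n^{-1/2}\sum_{j<n}h_j+o(1)\quad\text{in }L^2.$$

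The same holds for $\xi'$ with $h_j/2$. The biases cancel in $2\mu_n'-\mu_n$, and (i) concludes. □

## 6 Proof of Theorem 3.2 and its corollaries

By (2.2), the initial laws have bounded densities with respect to $\nu_\gamma$. It is therefore enough to treat a stationary pilot and one stationary seeded scheme $\bar X$, provided that $a(f)$ is built from the pilot alone. We take $\mu=\nu_\gamma$ and set

$$d_*=\max(d,3),\qquad\delta_\ell=2^{-\ell/d},\qquad K_\ell=\gamma^{-1}\delta_\ell^{2-d_*}.$$

A cell of level $\ell$ has volume $2^{-\ell}$ and diameter at most $C\delta_\ell$. Moreover $\sum_{j\le\ell}K_j\le CK_\ell$, and $2^\ell\le K_\ell$ when $\delta_\ell\ge\sqrt\gamma$.

### 6.1 Estimates which are uniform in the step

Let $q_h(x,\cdot)$ be the density of $\mathcal N(hb(x),h\sigma\sigma^*(x))$. The one-step kernel is $Q_hu(x)=\int q_h(x,z)u(x+z)dz$.

For $h\le1$, the function $q_h$ and each of its $x$-derivatives are bounded by a constant times the $\mathcal N(0,ChI_d)$ density at $z$. Translations are isometries of every $H^r$. Hence the $Q_h$ are uniformly bounded on $H^r$, for each $r\in\mathbb Z$.

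Each derivative in $h$ applies the generator with coefficients frozen at $x$. So $\partial_h^jQ_hu=\sum_{j\le|\alpha|\le2j}c_{j,\alpha}\,Q_h\partial^\alpha u$, with smooth functions $c_{j,\alpha}$. Taylor's formula gives

$$Q_\gamma=I+\sum_{j=1}^R\gamma^jL_j+\gamma^{R+1}\mathcal R_\gamma,\qquad L_1=\mathcal A.\tag{6.1}$$

The $L_j$ are differential operators with $L_j1=0$, and $\mathcal R_\gamma:H^{r+2R+2}\to H^r$ is bounded uniformly in $\gamma$, for every $r\in\mathbb Z$.

**LEMMA 6.1.** *(i) If $\mu(u)=0$, then $\sum_\omega\min\big(1,\gamma(1+|\omega|^2)\big)|\hat u(\omega)|^2\le C\mathcal D(u)$.*

*(ii) There are smooth functions $\rho^{(j)}$, with $\rho^{(0)}=\rho$, such that $\|\rho_\gamma-\sum_{j<R}\gamma^j\rho^{(j)}\|_2\le C_R\gamma^R$ for every $R\ge1$. Moreover $\|\rho_\gamma-\rho\|_\infty\le C\gamma$.*

*(iii) $\|w\|_-\le C(\gamma^{-1/2}\|w\|_{H^{-1}}+\|w\|_2)\le C\gamma^{-1/2}\|w\|_2$.*

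*(iv) If $w$ is supported by one cell of level $\ell$ and $\delta_\ell\ge\sqrt\gamma$, then $\|w\|_-^2\le C2^{-\ell}K_\ell\|w\|_2^2$.*

*Proof.* (i) Let $\mathsf p$ be the transition density on the torus. Then

$$\mathcal D(u)=\frac12\iiint(u(x)-u(x'))^2\,\frac{\rho_\gamma(x)\mathsf p(x,z)\,\rho_\gamma(x')\mathsf p(x',z)}{\rho_\gamma(z)}\,dx\,dx'dz.$$

The density $\mathsf p(x,z)$ is at least $c$ times the periodized $\mathcal N(0,c\gamma I_d)$ density at $z-x$. By (2.2) and Parseval's identity,

$$\mathcal D(u)\ge c\sum_\omega(1-e^{-c\gamma|\omega|^2})|\hat u(\omega)|^2.$$

This controls the non-zero modes. Finally, $\mu(u)=0$ implies $|\hat u(0)|\le C\|u-\hat u(0)\|_2$.

(ii) Let $\dagger$ denote the adjoint in $L^2(dx)$. For $j\ge1$, solve successively

$$\mathcal A^\dagger\rho^{(j)}=-\sum_{i=2}^{j+1}L_i^\dagger\rho^{(j+1-i)},\qquad\int\rho^{(j)}=0.$$

This is possible because the right-hand side has integral zero. Put $\tilde\rho=\sum_{j<R}\gamma^j\rho^{(j)}$. By the adjoint of (6.1), $(I-Q_\gamma^\dagger)\tilde\rho=O(\gamma^{R+1})$ in every $H^r$.

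Let $Q_\gamma^*u=Q_\gamma^\dagger(u\rho_\gamma)/\rho_\gamma$ be the adjoint in $L^2(\mu)$. For centered $u$, (i) gives

$$\|Q_\gamma^*u\|_\mu^2=\|u\|_\mu^2-\mathcal D(u)\le(1-c\gamma)\|u\|_\mu^2.$$

Taking $u=\tilde\rho/\rho_\gamma-1$ yields $\|u\|_\mu\le C\gamma^{-1}\|(I-Q_\gamma^*)u\|_\mu\le C\gamma^R$.

For the uniform bound, write $\tilde\rho-\rho_\gamma=Q_\gamma^\dagger(\tilde\rho-\rho_\gamma)+(I-Q_\gamma^\dagger)\tilde\rho$. Then use $\mathsf p\le C\gamma^{-d/2}$ and take $R\ge d/2+1$.

(iii) Let $\mu(u)=0$ and $\mathcal D(u)\le1$. Let $u'$ be the part of $u$ with frequencies $|\omega|\le\gamma^{-1/2}$. By (i), $\|u'\|_{H^1}\le C\gamma^{-1/2}$ and $\|u-u'\|_2\le C$. The bound follows from (ii) and

$${\rm Cov}_\mu(w,u)=\int w\rho u'+\int w\rho(u-u')+\int w(\rho_\gamma-\rho)u.$$

(iv) Cut $u$ at frequency $1/\delta_\ell$ instead. By (i) and the Cauchy-Schwarz inequality,

$$\|u-u'\|_2^2\le C\delta_\ell^2/\gamma\le C2^{-\ell}K_\ell,\qquad\|u'\|_\infty^2\le\frac C\gamma\sum_{|\omega|\le1/\delta_\ell}\frac1{1+|\omega|^2}\le CK_\ell.$$

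So the integral of $u^2$ over the cell is at most $C2^{-\ell}K_\ell$, which gives the claim. □

### 6.2 Reduction to a linear martingale

Let $f_1$ be the part of $f$ with frequencies $|\omega|\le\gamma^{-1/2}$. Let $g$ solve $-\mathcal Ag=f_1-\nu(f_1)$ with $\int g=0$, and put $\phi=\sigma^*\nabla g$. Elliptic regularity gives

$$\|g\|_{H^{2+j}}\le C\gamma^{-j/2}\|f\|_2\quad(j=0,1,2),\qquad\|\phi\|_{H^1}\le C\|f\|_2,\qquad\|\phi\|_{H^s}\le C\|f\|_{H^s}.$$

Set $w=(f-f_1)+\gamma^{-1}(Q_\gamma g-g)-\mathcal Ag$. By (6.1) with $R=1$, we have $\|w\|_2\le C\|f\|_2$ and $\|w\|_{H^{-1}}\le C\sqrt\gamma\|f\|_2$. Hence $\|w\|_-\le C\|f\|_2$, by Lemma 6.1(iii).

Since $f-\mu(f)=w-\mu(w)+\gamma^{-1}(g-Q_\gamma g)$,

$$\frac1N\sum_{k<N}f(\bar X_k)-\mu(f)=\frac1N\sum_{k<N}\big(w(\bar X_k)-\mu(w)\big)+\frac{g(\bar X_0)-g(\bar X_N)}t+\frac1t\sum_{k=1}^N\big(g(\bar X_k)-Q_\gamma g(\bar X_{k-1})\big).$$

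The first term is $O(N^{-1/2}\|f\|_2)$ by (4.5), and the second is $O(\|f\|_2/t)$. For the third, we use

$$\int|g(x+z)-g(x)-\langle\nabla g(x),z\rangle|^2dx\le C|z|^4\|g\|_{H^2}^2$$

and the Gaussian bound on $q_\gamma$. They show that the $k$-th summand differs from $\sqrt\gamma\langle\phi(\bar X_{k-1}),U_k\rangle$ by a martingale increment of norm $O(\gamma\|f\|_2)$. Therefore

$$\Big\|\frac1N\sum_{k<N}f(\bar X_k)-\mu(f)-\frac{\sqrt\gamma}t\sum_{k=1}^N\langle\phi(\bar X_{k-1}),U_k\rangle\Big\|_{\mathbb P}\le C\|f\|_2(N^{-1/2}+t^{-1}).\tag{6.2}$$

We again treat one noise coordinate at a time. For a real function $\phi$, let

$$\mathcal M(\phi)=\inf_a\Big\|\sum_{k=1}^N\phi(\bar X_{k-1})U_k-\sqrt N\langle a,\zeta\rangle\Big\|_{\mathbb P},$$

where $a$ ranges over the vectors which are measurable with respect to the pilot. This is a seminorm, and $\mathcal M(\phi)\le C\sqrt N\|\phi\|_2$. Since $\sqrt{\gamma N}/t=t^{-1/2}$, it remains to bound $\sqrt\gamma\,\mathcal M(\phi)/t$.

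### 6.3 The Haar system

**PROPOSITION 6.1.** *Suppose that $\delta_\ell\ge\sqrt\gamma$ and $K_\ell\le N$. If $\phi$ is constant on the cells of level $\ell$, then*

$$\mathcal M(\phi)^2\le CK_\ell\big(1+\log(N/K_\ell)\big)\|\phi\|_2^2.$$

*Proof.* Note that $2^\ell\le N$, so $\ell$ does not exceed the depth of the system.

*Step 1: discarding the cells where the pilot is inaccurate.* For a cell $I$ of level $j\le\ell$, put $\varepsilon(I)=m(I)/\mu(I)-1$. By (4.5) and Lemma 6.1(iv), $\mathbb E\varepsilon(I)^2\le CK_j/N$. Summing over words $c$, define

$$\eta(x)^2=\sum_{|c|<\ell,\ x\in E_c}\big(\varepsilon(E_{c0})^2+\varepsilon(E_{c1})^2\big),\qquad\text{so that}\quad\mathbb E\eta(x)^2\le CK_\ell/N.\tag{6.3}$$

The set $\mathcal G=\{\eta\le1/2\}$ is a union of cells of level $\ell$. Put $\tilde\phi=\phi\mathbf 1_{\mathcal G}$. By (6.3) and Markov's inequality, the martingale with integrand $\phi-\tilde\phi$ has second moment at most $CK_\ell\|\phi\|_2^2$.

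Let $\mathcal T$ consist of $*$ and of the words of level $<\ell$ whose cell meets $\mathcal G$. This set is closed under taking ancestors. Let $\mathcal P$ be the partition of $\mathbb T^d$ obtained by splitting the cells of the words of $\mathcal T$. All these cells and their children satisfy $|\varepsilon|\le1/2$. Hence $e_c^2\le C2^{|c|}\mathbf 1_{E_c}$ for $c\in\mathcal T$.

The family $(e_c)_{c\in\mathcal T}$ is an $m$-orthonormal basis of the $\mathcal P$-measurable functions, and $\tilde\phi$ is one of them. Write $\tilde\phi=\sum_{\mathcal T}a_ce_c$, with $a_c=0$ outside $\mathcal T$. Then

$$|a|^2=m(\tilde\phi^2)\le C\|\phi\|_2^2,\qquad V\le C2^\ell,\qquad e_cv_c=0\ \text{ for }c\notin\mathcal T.$$

The last identity holds because, along each branch, the nodes outside $\mathcal T$ come after those of $\mathcal T$.

*Step 2: conditions (a) and (b).* We condition on the pilot and apply Lemma 4.3 to $\tilde\phi$, with $K=\lceil CK_\ell\rceil$ and $B=C\|\phi\|_2$.

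Let $\phi^*(x)$ be the largest Lebesgue average of $|\phi|$ over the cells containing $x$. This function is deterministic, and $\|\phi^*\|_2\le2\|\phi\|_2$ by Doob's inequality.

For a word $c$ of $\mathcal T$, or a child of such a word, let $\bar\phi_c$ be the $m$-average of $\tilde\phi$ on $E_c$. Then $|\bar\phi_c|\le C\phi^*$ on $E_c$. Each partial sum $s_i(x)$ equals $\tilde\phi(x)$, $0$, or $\tilde\phi(x)-\bar\phi_c$ for such a $c$ with $x\in E_c$. So $A\le C\phi^*$, and (a) follows from Lemma 4.1.

Condition (b) follows from Lemma 6.1(iv):

$$\sum_{c\in\mathcal T}\|e_cv_c\|_-^2\le C\sum_{c\in\mathcal T}K_{|c|}\int_{E_c}\phi^{*2}\le CK_\ell\|\phi\|_2^2.$$

*Step 3: condition (c).* By (4.1) and the last bound of Lemma 4.1,

$$\tfrac12a_c-\mu(e_cv_c)=(m-\mu)(e_cv_c^0)-\mu\big(e_c(\beta-\tilde\phi)\big)+O\big(n^{-1}2^{|c|}\|\phi^*\mathbf 1_{E_c}\|_2\big).\tag{6.4}$$

In $\ell^2(\mathcal T)$, the last term is $O(2^\ell\|\phi\|_2/n)$. For a $\mathcal P$-measurable $u$ and a signed measure $\varsigma$, Parseval's identity in $L^2(m)$ reads

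$$\sum_{c\in\mathcal T}\varsigma(e_cu)^2=\sum_{I\in\mathcal P}u(I)^2\frac{\varsigma(I)^2}{m(I)}.\tag{6.5}$$

The function $\beta-\tilde\phi$ is $\mathcal P$-measurable. Taking $\varsigma=\mu$ shows that the middle term of (6.4) is also $O(2^\ell\|\phi\|_2/n)$ in $\ell^2(\mathcal T)$.

For the first term, note that $v_c^0=\tilde\phi-\frac12(\bar\phi_c+\bar\phi_{ci})$ on $E_{ci}$, while $v_*^0-\tilde\phi$ is constant. By (6.5) with $\varsigma=m-\mu$,

$$\sum_{c\in\mathcal T}(m-\mu)(e_c\tilde\phi)^2\le C\|\eta\phi\|_2^2.$$

The squared contribution of the averages on $E_{ci}$ is at most $C\varepsilon(E_{ci})^2\int_{E_{ci}}\phi^{*2}$. These contributions sum to at most $C\|\eta\phi^*\|_2^2$. Thus (c) holds with $\epsilon=C\|\eta\phi^*\|_2$.

Finally, $N\mathbb E\epsilon^2\le CK_\ell\|\phi\|_2^2$ by (6.3). It remains to square the bound of Lemma 4.3 and integrate over the pilot. □

*Proof of Theorem 3.2(i).* Put $\delta_*=t^{-1/(d_*-2)}$, so that $N/K_\ell=(\delta_\ell/\delta_*)^{d_*-2}$. Let $L$ be the last level with $\delta_L\ge\max(\sqrt\gamma,\delta_*)$.

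Let $\Pi_\ell$ denote Lebesgue averaging over the cells of level $\ell$, with $\Pi_{-1}=0$. Poincaré's inequality gives $\|\phi-\Pi_\ell\phi\|_2\le C\delta_\ell\|\phi\|_{H^1}$. Apply Proposition 6.1 to $(\Pi_\ell-\Pi_{\ell-1})\phi$ for $\ell\le L$, and the trivial bound to $\phi-\Pi_L\phi$. We obtain

$$\frac{\sqrt\gamma}t\mathcal M(\phi)\le C\|\phi\|_{H^1}\Big(\frac1t\sum_{\ell\le L}\delta_\ell^{2-d_*/2}\sqrt{1+\log(\delta_\ell/\delta_*)}+N^{-1/2}+t^{-1/2}\delta_*\Big).$$

The sum is $O(\sqrt{\log t})$ if $d\le3$, $O((\log t)^{3/2})$ if $d=4$, and $O(\delta_*^{2-d/2})$ if $d\ge5$. In each case the bracket is $O(N^{-1/2}+\mathsf r_d(t))$. We conclude with (6.2). □

### 6.4 The Fourier system

*Proof of Theorem 3.2(ii).* Fix $p\le M$. Let $\Sigma$ and $\bar\Sigma$ be the Gram matrices of $\chi_1,\dots,\chi_p$ under $m$ and under $\mu$. Let $\eta$ be the Hilbert-Schmidt norm of $\Sigma-\bar\Sigma$. Then $\bar\Sigma\ge c_0I$ by (2.2), and $\mathbb E\eta^2\le Cp^2/t$ by (4.5) and Lemma 6.1(iii).

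On the event $\{\eta>c_0/2\}$ we take $a=0$. This contributes at most $CNp^2/t=Cp^2/\gamma$ to $\mathcal M(\chi_p)^2$.

On the complementary event, $(e_i)_{i\le p}$ is the image of $(\chi_i)_{i\le p}$ by the inverse Cholesky factor of $\Sigma$, whose operator norm is bounded. Write $\chi_p=\sum_{i\le p}a_ie_i$. Then

$$|a|^2\le2,\qquad\sum_{i\le p}e_i^2\le Cp,\qquad A\le C\sqrt p.$$

By Lemmas 4.1 and 6.1(iii),

$$|\beta-\chi_p|\le Cp^{3/2}/n,\qquad\sum_i\|e_iv_i\|_-^2\le Cp^2/\gamma,\qquad\big|\big(e_i(v_i-v_i^0)\big)_i\big|\le Cp^2/n.$$

The vector $((m-\mu)(e_iv_i^0))_i$ is the image of $a$ by the upper triangular part of the matrix $((m-\mu)(e_ie_j))_{i,j\le p}$, with its diagonal halved. Its norm is therefore at most $C\eta$.

Lemma 4.3 now applies with $B=C$, $K=\lceil Cp^2/\gamma\rceil$ and $\epsilon=C\eta$. Since $N/K\le t$, it gives $\mathcal M(\chi_p)\le Cp\,\gamma^{-1/2}\sqrt{\log t}$.

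Write $\phi=\sum_p\phi_p\chi_p$. Then $\sum p^{2s/d}\phi_p^2\le C\|\phi\|_{H^s}^2$, and $s>3d/2$ implies $\sum p|\phi_p|\le C\|\phi\|_{H^s}$. Using the trivial bound for the part $p>M$, we get

$$\sqrt\gamma\,\mathcal M(\phi)\le C\|\phi\|_{H^s}\big(\sqrt{\log t}+\sqrt t\,M^{-s/d}\big)\le C\|\phi\|_{H^s}\sqrt{\log t}.$$

We conclude with (6.2). □

### 6.5 Proof of the corollaries

*Proof of Corollary 3.2.* Start the schemes from $\nu$, fix $t$ and let $\gamma\to0$. Each genuine scheme converges in law to the stationary diffusion. So the pairs are tight, and any limit is a coupling of two stationary solutions.

For smooth $f$, the bound passes to the limit by Fatou's lemma, since $\nu_\gamma(f)\to\nu(f)$. It extends by density, because the time average is a bounded map from $L^2(dx)$ to $L^2(\mathbb P)$. □

*Proof of Corollary 3.3.* By Lemma 6.1(ii),

$$|\nu_\gamma(f)-\nu(f)|\le C\gamma\|f\|_2,\qquad\Big|\sum_j\mathsf w_j\nu_{\gamma/j}(f)-\nu(f)\Big|\le C\gamma^R\|f\|_2.$$

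In (i) we have $t\asymp\sqrt N$. In (ii) we have $t\asymp N^{1-1/(2R)}$, and $R\ge\max(2,d/4)$ ensures that $\mathsf r_d(t)\le CN^{-1/2}$. Theorem 3.2 concludes in both cases. □

## 7 Proof of Theorem 3.3

(i) Cut $\mathbb T^d$ into $p^d$ equal cubes. On a time interval of length $p^{-2}$, the oscillation of a genuine scheme, or of the diffusion, is $O(1/p)$ in $L^d$. So the two paths meet at most $Ctp^2$ cubes on average. The grid points of two schemes also meet at most $2N+2$ cubes.

We can therefore choose $p$ so that at least half of the cubes are unvisited on average, with $p^d\le CN$. If $d\ge3$, we can also do so with $p^d\le Ct^{d/(d-2)}$.

Let $f$ take independent uniform signs on the cubes. Given everything the estimator sees, the signs of the unvisited cubes remain independent and uniform. Each cube has mass at least $cp^{-d}$. So the mean square error, averaged over $f$, is at least $cp^{-2d}\cdot p^d/2$. The two choices of $p$ give the two terms of the bound.

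We write (ii) and (iii) for the schemes. For the diffusion, replace the sums by integrals.

(ii) Let $S$ and $S'$ be the values of $\gamma\sum_{k<N}f(\bar X_k)$ on the two paths. Expand $\mathbb E[f(\bar X_i)f(\bar X_j)f(\bar X_k)]$ in exponentials. Each term is either zero or a positive multiple of a centered Gaussian characteristic function. The term with frequencies $(1,1,-2)$ is at least $c$ when the three times lie in one unit interval. Hence $\mathbb ES^3\ge ct$.

The two cosines are eigenfunctions of $I-Q_\gamma$, with eigenvalues of order $\gamma$. So $S$ is a bounded variable plus a martingale whose increments are $O(\sqrt\gamma)$ in $L^4$. Burkholder's inequality gives $\mathbb ES^4\le Ct^2$. Therefore

$$2ct\le\mathbb E(S^3+S'^3)=\mathbb E\big[(S+S')(S^2-SS'+S'^2)\big]\le Ct\,\|S+S'\|_{\mathbb P}.$$

Since $\hat I(f)=(S+S')/(2t)$ and $f$ has mean zero, the claim follows.

(iii) For $j=1,2$, let $\Theta_k^j$ be the sum of the values of $e^{2\pi ijx_1}$ at the two positions at step $k$. Co-adaptation gives, for $l\ge k$,

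$$\mathbb E\big[\Theta_l^j\,\overline{\Theta_k^j}\big]=e^{-2\pi^2j^2\gamma(l-k)}\,\mathbb E|\Theta_k^j|^2.$$

Moreover, for some angle $u$,

$$|\Theta_k^1|^2+|\Theta_k^2|^2=4+2\cos u+2\cos2u\ge7/4.$$

Thus $\sum_{j=1,2}\mathbb E|\sum_{k<N}\Theta_k^j|^2\ge cN/\gamma$. Dividing by $4N^2$ shows that the four mean square errors add up to at least $c/t$. □

## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity* 31, 2015.

[2] D. Belomestny, E. Moulines and S. Samsonov. Variance reduction for additive functionals of Markov chains via martingale representations. *Stat. Comput.* 32, 2022.

[3] M. Benaïm and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Related Fields* 169, 2017.

[4] R. L. Brown, J. Durbin and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37, 1975.

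[5] R. V. Craiu and X.-L. Meng. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.* 33, 2005.

[6] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2020.

[7] W. Fang and M. B. Giles. Multilevel Monte Carlo method for ergodic SDEs without contractivity. *J. Math. Anal. Appl.* 476, 2019.

[8] A. Frigessi, J. Gåsemyr and H. Rue. Antithetic coupling of two Gibbs sampler chains. *Ann. Statist.* 28, 2000.

[9] W. M. Gentleman. Least squares computations by Givens transformations without square roots. *J. Inst. Math. Appl.* 12, 1973.

[10] T. Jeulin and M. Yor. Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV*, 1990.

[11] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

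[12] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[13] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 2002.

[14] V. Lemaire and S. Menozzi. On some non asymptotic bounds for the Euler scheme. *Electron. J. Probab.* 15, 2010.

[15] V. Lemaire, G. Pagès and F. Panloup. Invariant measure of duplicated diffusions and application to Richardson-Romberg extrapolation. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 2015.

[16] S. Liu. Langevin quasi-Monte Carlo. arXiv:2309.12664, 2023.

[17] N. Nüsken and G. A. Pavliotis. Constructing sampling schemes via coupling: Markov semigroups and optimal transport. *SIAM/ASA J. Uncertain. Quantif.* 7, 2019.

[18] C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *J. Roy. Statist. Soc. B* 79, 2017.

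[19] G. Pagès and F. Panloup. A mixed-step algorithm for the approximation of the stationary regime of a diffusion. *Stochastic Process. Appl.* 124, 2014. Statement numbers refer to the version of March 2013.

[20] G. Pagès and F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.* 28, 2018.

[21] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.

[22] F.-Y. Wang and J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. *Ann. Inst. H. Poincaré Probab. Statist.* 59, 2023.
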